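# Collapsing the staircase of connectivity of regularized neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the homotopy type of the set of global minima of a two-layer ReLU network with weight decay. Kim, Mishkin and Pilanci proved that this set is connected from width $\min\{m^*+M^*,n+1\}$ on. Here $n$ is the sample size, and $m^*\le M^*$ are the smallest and largest sizes of an irreducible optimal network. For the squared loss, we prove that width $m^*+1$ suffices for every input matrix and almost every label vector, and that the optimal set is finite at all smaller widths. The proof rests on an explicit wedge decomposition, valid for every dataset, which also gives the exact connectivity threshold. The labels that need more than $k$ spare neurons have codimension at least $k$, and this is sharp. The results extend to logistic regression and minimum-norm interpolation.

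## 1 Introduction

How wide must a network be before all of its global minima are joined by paths of global minima? For two-layer ReLU networks with weight decay, the best answer we know of is the *staircase of connectivity* of Kim, Mishkin and Pilanci (2025, Theorem 2). Their theorem describes the optimal set $\Theta^*(m)$ at width $m$ in five steps. The set is finite at $m^*$, contains a nontrivial path from $m^*+1$ on, has an isolated point at $M^*$, connects permutations from $M^*+1$ on, and is connected when
$$m\ge\min\{m^*+M^*,\ n+1\}.\tag{1}$$
Unless $m^*>n/2$, this guarantee requires at least doubling the smallest optimal network. It also leaves the true threshold, and the topology beyond connectivity, undetermined.

Our findings are the following.

- **The exact staircase.** For every dataset and every $m\ge m^*$, we compute the homotopy type of $\Theta^*(m)$. This gives the number of components and the exact threshold (Theorem 1, Corollary 1).
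- **One spare neuron.** For all inputs and almost all labels, the staircase has a single step. The optimal set is finite for $m\le m^*$ and connected for $m>m^*$, where it is homotopy equivalent to a wedge of $(m-m^*)$-spheres (Theorem 2).
- **Sharpness and non-uniqueness.** Exceptional labels attain either term of (1). The collapse is not a consequence of generic uniqueness, which fails on an open set of datasets (Propositions 2–4).
- **Generalizations.** The collapse also holds for other losses, including the logistic loss with arbitrary $\pm1$ labels and almost all inputs (Theorem 3).

Section 2 recalls the convex reformulation, Section 3 states the main results, and Section 4 extends them. All proofs are in the appendix.

### 1.1 Related Work

**Convex reformulations.** The convex program is due to Pilanci and Ergen (2020). Wang et al. (2022) described all optimal networks through it. Mishkin and Pilanci (2023) showed that its solution set is a polytope, and Kim et al. (2025) tied the polytope to the dual optimum. Finiteness of the set of optimal directions also appears in de Dios and Bruna (2020) and Del Grande et al. (2026). Sections 2 and 3.1 restate this material in the form we need.

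**Connectivity of optimal sets.** Nguyen (2021) proved connectivity at width $n+1$ without regularization. Şimşek et al. (2021) showed that one extra neuron suffices *if* the minimal network is unique up to permutation. Arjevani and Field (2022) described a complex of global minima in a teacher–student model. More recently, Eshima and Yamada (2026) solved the case of scalar inputs without bias. Zhang et al. (2026) connected interpolators of bounded Frobenius or spectral norm at width four times the number of activation patterns.

**Generic responses.** For the lasso, Tibshirani and Taylor (2012) proved that the span of the active columns is the same for all solutions, for almost every response. See also Dossal et al. (2013) and Poon and Peyré (2019). Our Lemma C.1 is an analogue, with a codimension count, for columns that move with the dual variable.

**Topological tools.** We use a theorem of Babson and Kozlov (2006) and the fiber theorem of Björner, Wachs and Welker (2005). Both are stated in Appendix B.

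### 1.2 Problem Setting and Notations

Fix $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\beta>0$. Let $\Theta^*(m)$ be the set of minimizers $\theta=(w_j,\alpha_j)_{j=1}^m$ of
$$\mathcal L_m(\theta)=L\Big(\sum_{j=1}^m(Xw_j)_+\alpha_j,\ y\Big)+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big).$$
The loss $L(\cdot,y):\mathbb R^n\to\mathbb R$ is strictly convex and bounded below, and we often omit $y$. The squared loss is $\frac12\|z-y\|^2$.

We write $\simeq$ for homotopy equivalence and $\vee$ for the wedge sum. An empty wedge is a point. A nonempty space is $k$-connected if every map into it from a sphere $S^j$, $0\le j\le k$, is null-homotopic. Faces of a polytope are nonempty and include the polytope itself.

## 2 Convex Reformulations

Each of the $P$ patterns $D=\mathrm{diag}(1(Xh\ge0))$ defines a cone $\{u:(2D-I)Xu\ge0\}$, on which $(Xu)_+=DXu$. List every cone twice, once with each sign. This gives cones $\mathcal K_i$, signs $\epsilon_i$ and matrices $A_i$, for $i\in[2P]$, with $A_iu=\epsilon_i(Xu)_+$ on $\mathcal K_i$. The convex program is
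$$\min_{u_i\in\mathcal K_i}\ L\Big(\sum_iA_iu_i\Big)+\beta\sum_i\|u_i\|.\tag{2}$$

Call $\nu\in\mathbb R^n$ *dual feasible* if $|\nu^T(Xu)_+|\le\beta\|u\|$ for all $u$. An *active neuron* of such a $\nu$ is a unit vector and a sign $(\bar u,\bar\epsilon)$ with $\bar\epsilon\,\nu^T(X\bar u)_+=\beta$. Its *atom* is $\bar\epsilon(X\bar u)_+$. Each index $i$ carries at most one active neuron, since the midpoint of two would violate feasibility.

A pair $(z,\nu)$ is *complementary* if $\nu$ is dual feasible and $z$ is a nonnegative combination of its atoms. It is a *certificate* if also $-\nu\in\partial L(z)$.

A certificate $(y^*,\nu^*)$ exists. Indeed, (2) has a minimizer $(u_i)$, with fit $y^*=\sum_iA_iu_i$. Its optimality conditions give $\nu^*\in-\partial L(y^*)$ such that each $u_i$ minimizes $\beta\|u\|-\nu^{*T}A_iu$ on $\mathcal K_i$. By homogeneity these minima are zero, which gives both feasibility and complementarity. For the squared loss, a complementary pair $(z,\nu)$ is a certificate exactly when $y=z+\nu$.

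## 3 Two-layer scalar output neural networks

### 3.1 The optimal polytope and its faces

Let $(\bar u_l,\bar\epsilon_l)$, $l\in[N]$, be the distinct active neurons of $\nu^*$, with atoms $a_l$. The optimal polytope is
$$\mathcal P^*=\Big\{c\in\mathbb R^N_{\ge0}:\ \sum_lc_la_l=y^*\Big\}.$$
It is bounded because $\beta\sum_lc_l=\nu^{*T}y^*$. Like Kim et al., we exclude throughout the trivial case $y^*=0$, in which only the zero network is optimal.

For a face $F$, let $S_F$ be the support of its relative interior points, and put
$$s_F=|S_F|,\qquad r_F=\operatorname{rank}(a_l)_{l\in S_F},\qquad\text{so that}\quad\dim F=s_F-r_F.$$
The vertices are the solutions with linearly independent atoms. The critical widths $m^*$ and $M^*$ of Kim et al. are the least and greatest values of $s_F$ at a vertex. Put $r=r_{\mathcal P^*}$. Since every face contains a vertex,
$$m^*\le r_F\le r\le n\quad\text{for every face }F.\tag{3}$$
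We call $\delta=r-m^*$ the *defect*. Let $\mathcal P^*(m)$ be the union of the faces with $s_F\le m$. These definitions make sense for any complementary pair with $z\ne0$.

**Proposition 1.** Width $m$ attains the optimal value over all widths if and only if $m\ge m^*$. In that case $\Theta^*(m)$ is homeomorphic to
$$Z_m=\{T\in\mathbb R_{\ge0}^{m\times N}:\ T^T\mathbf 1\in\mathcal P^*,\ \text{each row of $T$ has at most one nonzero entry}\},$$
where an entry $T_{jl}>0$ means that neuron $j$ equals $\sqrt{T_{jl}}\,(\bar u_l,\bar\epsilon_l)$.

In particular, $m^*$, $M^*$ and $r$ do not depend on the certificate.

### 3.2 The exact staircase of connectivity

Define
$$b(s,m)=\sum_{j=2}^s(-1)^{s-j}\binom sj(j-1)^m.$$

**Theorem 1 (Homotopy type).** For every dataset and every $m\ge m^*$,
$$\Theta^*(m)\ \simeq\ \mathcal P^*(m)\ \vee\bigvee_{F:\ s_F\le m}\ \ \bigvee_{b(s_F,m)\text{ copies}}S^{\,m-r_F},$$
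where the spheres indexed by a face $F$ are attached at a point of $F$.

The first term records which combinations of atoms fit into $m$ neurons. The spheres record the ways of distributing those atoms among the neurons.

Let $m_c$ be the least integer greater than $m^*$ such that $\Theta^*(m)$ is connected for all $m\ge m_c$. Let $\mu\ge0$ be the least integer such that the edges $F$ with $s_F\le\mu$ connect all vertices of $\mathcal P^*$.

**Corollary 1.** Let $m\ge m^*$.

(i) If $\mathcal P^*(m)$ has $c_m$ components and $v_m$ vertices with $s_F=m$, then $\Theta^*(m)$ has exactly $c_m+(m!-1)v_m$ components.

(ii) The connectivity threshold is $m_c=\max\{M^*+1,\mu\}$.

(iii) For every $k\ge0$, the set $\Theta^*(m)$ is $k$-connected when
$$m\ge\min\{m^*+(k+1)M^*,\ r+k+1\}.$$

The case $k=0$ of (iii) implies (1). It also gives
$$m_c\le m^*+1+\delta.\tag{4}$$

### 3.3 The collapse of the staircase

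The defect vanishes for almost all labels, with no assumption on the inputs.

**Theorem 2 (One spare neuron).** Take the squared loss, any $X$ and any $\beta>0$. For every $k\ge1$, the labels with $\delta\ge k$ lie in a semialgebraic set of dimension at most $n-k$. By (4), so do the labels with $m_c>m^*+k$.

In particular, for all $y$ outside the zero set of a nonzero polynomial, $m^*=M^*=r$ and the following hold.

(i) For $m\le m^*$, the set $\Theta^*(m)$ is finite and has at least $m!$ points.

(ii) For $m\ge m^*+1$, the set $\Theta^*(m)$ is connected.

(iii) For $m=m^*+k$ with $k\ge0$, the set $\Theta^*(m)$ is homotopy equivalent to a wedge of
$$\sum_{q\le k}f_q\,b(m^*+q,m)+\sum_{q>k}(-1)^{q-k-1}f_q$$
spheres of dimension $k$, where $f_q$ counts the $q$-dimensional faces of $\mathcal P^*$. This number is positive if $m^*\ge2$.

Thus, for such labels and any $m\ge2$, the optimal set is connected **if and only if** $m>m^*$.

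### 3.4 Sharpness and non-unique solutions

This subsection uses the squared loss. The first example shows that the dimension bound in Theorem 2 and the term $n+1$ in (1) are both attained.

**Proposition 2.** For every $n\ge2$ there is $X\in\mathbb R^{n\times n}$ such that, for each $0\le k\le n-2$, the labels with $m^*\le n-k$ and $m_c=n+1$ contain a set of dimension $n-k$.

The other term of (1) is attained as well, and the first term of Theorem 1 can be arbitrary.

**Proposition 3.** (i) For all $2\le s\le s'$ there is a dataset with $m^*=s$, $M^*=s'$ and $m_c=s+s'$.

(ii) Every nonempty finite simplicial complex is homeomorphic to $\mathcal P^*(m)$ for some dataset and some $m\ge m^*$.

Kim et al. ask in their conclusion whether the optimum is almost surely unique up to permutations. A positive answer would reduce Theorem 2(ii) to the connectivity of permutations. The answer is negative.

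**Proposition 4.** Let $k\ge3$ and $n\ge2k+1$, and take scalar inputs with bias, $X=[x\,|\,\mathbf 1]$. There is a nonempty open set of datasets $(x,y)\in\mathbb R^{2n}$ on which $r=k+2$ and $\dim\mathcal P^*=k-2$.

For almost all of these datasets, distinct vertices of $\mathcal P^*$ give optimal networks of width $m^*=k+2$ that are not permutations of each other. Theorem 2 connects them at width $k+3$, whereas (1) requires $\min\{2k+4,n+1\}$. These networks compute the same function, so the example does not settle the conjecture of Kim et al. on uniqueness of the interpolating *function*.

## 4 Generalizations

**Theorem 3.** The equality $m^*=M^*=r$ and conclusions (i)–(iii) of Theorem 2 hold in each of the following cases.

(a) For every $X$ and almost every $y$, provided $L(\cdot,y)$ is differentiable and $y=\Gamma(z,-\nabla_zL(z,y))$ for all $z,y$, with $\Gamma$ locally Lipschitz.

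(b) For almost every $X\in\mathbb R^{n\times d}$, provided $L(z)=\sum_j\ell_j(z_j)$ is fixed, each $\ell_j$ is real analytic, and $\ell_j'(0)\ne0$.

For minimum-norm interpolation, Theorem 1 and Corollary 1 hold whenever $y$ can be interpolated. Conclusions (ii) and (iii) of Theorem 2 hold for every $X$ and almost every such $y$.

Case (a) covers losses $\psi(z)-y^Tz$ with $\psi\in C^2$, using $\Gamma(z,\nu)=\nabla\psi(z)+\nu$. Case (b) covers the logistic loss with any $\pm1$ labels and the squared loss with any nonzero labels.

## 5 Conclusion

The faces of the optimal polytope determine the homotopy type of the optimal set at every width $m\ge m^*$. The intermediate steps of the staircase occur only for a null set of labels. For all other labels, one spare neuron connects all global minima.

Two questions remain. Theorem 3(b) does not cover inputs with a fixed bias column, although Theorem 2 does. For vector-valued networks, the active neurons can form a continuum, and our cell decomposition no longer applies.

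# Appendix

## A Proofs in Section 3.1

**Proof of Proposition 1.** Put $p^*=L(y^*)+\nu^{*T}y^*$. For a network $\theta$ with fit $z$,
$$\mathcal L_m(\theta)-p^*=\big[L(z)-L(y^*)+\nu^{*T}(z-y^*)\big]+\sum_j\Big[\tfrac\beta2(\|w_j\|^2+\alpha_j^2)-\alpha_j\nu^{*T}(Xw_j)_+\Big].\tag{5}$$
The first bracket is nonnegative, and by strict convexity it vanishes only at $z=y^*$. For the others, use
$$\alpha_j\nu^{*T}(Xw_j)_+\le\beta|\alpha_j|\|w_j\|\le\tfrac\beta2(\|w_j\|^2+\alpha_j^2).$$
Equality holds throughout exactly when $(w_j,\alpha_j)=\sqrt t\,(\bar u_l,\bar\epsilon_l)$ for some $l$ and $t\ge0$. Such a neuron contributes $ta_l$ to the fit.

Hence $\mathcal L_m\ge p^*$, with equality exactly on the image of $Z_m$ under
$$T\mapsto\Big(\sum_l\sqrt{T_{jl}}\,(\bar u_l,\bar\epsilon_l)\Big)_{j=1}^m.$$
This map is continuous and injective on the compact set $Z_m$, so it is a homeomorphism onto its image. Finally, $Z_m\neq\emptyset$ if and only if $m\ge m^*$. ∎

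## B Proofs in Section 3.2

For a finite poset $\mathsf P$, let $\Delta(\mathsf P)$ be its order complex, with $\dim\Delta(\emptyset)=-1$. A polytopal complex is homeomorphic to the order complex of its face poset. The symbol $*$ denotes the join.

**Theorem B.1 (Babson and Kozlov, 2006).** For $1\le s\le m$, let $\mathrm{Hom}(K_s,K_m)$ be the polytopal complex whose cells are the tuples $(I_1,\dots,I_s)$ of disjoint nonempty subsets of $[m]$, ordered by inclusion, with dimension $\sum_l|I_l|-s$. It is homotopy equivalent to a wedge of $(m-s)$-spheres.

**Theorem B.2 (Björner, Wachs and Welker, 2005, Theorem 1.1).** Let $\pi:\mathsf P\to\mathsf Q$ be an order-preserving map of finite posets. Suppose that for every $q\in\mathsf Q$, the complex $\Delta(\pi^{-1}(\mathsf Q_{\le q}))$ is $\dim\Delta(\pi^{-1}(\mathsf Q_{<q}))$-connected. Then
$$\Delta(\mathsf P)\simeq\Delta(\mathsf Q)\vee\bigvee_{q\in\mathsf Q}\Delta(\pi^{-1}(\mathsf Q_{\le q}))*\Delta(\mathsf Q_{>q}),$$
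where the summand indexed by $q$ is attached at the vertex $q$.

**Lemma B.3.** The number of spheres in Theorem B.1 is $b(s,m)$. It is positive for $s\ge2$, and $b(m,m)=m!-1$.

*Proof.* Babson and Kozlov also give this count; we derive it for convenience. Encode a cell as a word $\sigma\in\{0,\dots,s\}^m$ that uses every nonzero letter, and let $|\sigma|$ count its nonzero entries. The sum of $(-1)^{|\sigma|}$ over all words with nonzero letters in a given $j$-set is $(1-j)^m$. By inclusion–exclusion, the Euler characteristic is
$$\chi=\sum_{j=0}^s(-1)^j\binom sj(1-j)^m.$$
The number of spheres is therefore $(-1)^{m-s}(\chi-1)=b(s,m)$. For $s\ge2$, exchanging two nonzero letters pairs up the cells of each dimension, so $\chi$ is even and $b(s,m)$ is odd. For $s=m$ the complex consists of $m!$ points. ∎

**Proof of Theorem 1.**

*Step 1: the cells of $Z_m$.* The polytope $\{T\ge0:T^T\mathbf 1\in\mathcal P^*\}$ is an affine slice of an orthant. Its faces therefore correspond to the supports of its points, ordered by inclusion. The set $Z_m$ is the subcomplex of faces whose support has at most one entry in each row.

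Encode such a support as a word $\sigma\in\{0,\dots,N\}^m$, where $0$ marks an empty row. Then $\sigma\le\sigma'$ means that $\sigma$ arises from $\sigma'$ by replacing some entries with $0$. Let $S(\sigma)$ be the set of nonzero letters of $\sigma$.

A word occurs as a support if and only if $S(\sigma)=S_F$ for some face $F$ of $\mathcal P^*$. Necessity follows by taking column sums. For sufficiency, take $c$ in the relative interior of $F$ and divide $c_l$ equally among the rows with letter $l$.

Let $W$ be the poset of these words, and let $\mathcal F$ be the face poset of $\mathcal P^*(m)$. The map $\pi:W\to\mathcal F$, $\sigma\mapsto F$, preserves order, because $F\subseteq F'$ if and only if $S_F\subseteq S_{F'}$.

*Step 2: the fibers.* Fix $F\in\mathcal F$. On $\pi^{-1}(\mathcal F_{\ge F})$, let $\rho$ replace all letters outside $S_F$ with $0$. This is an order-preserving retraction onto $\pi^{-1}(F)$, and $\rho(\sigma)\le\sigma$. Pointwise comparable poset maps are homotopic, so
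$$\Delta(\pi^{-1}(\mathcal F_{\ge F}))\simeq\Delta(\pi^{-1}(F))\cong\mathrm{Hom}(K_{s_F},K_m).$$
This is a wedge of $b(s_F,m)$ spheres of dimension $m-s_F$, up to homotopy. In particular it is $(m-s_F-1)$-connected.

Every word in $\pi^{-1}(\mathcal F_{>F})$ has between $s_F+1$ and $m$ nonzero entries, and this number increases strictly along a chain. Hence
$$\dim\Delta(\pi^{-1}(\mathcal F_{>F}))\le m-s_F-1.$$

*Step 3: gluing.* By Step 2, Theorem B.2 applies to $\pi$ with both orders reversed. The complex $\Delta(\mathcal F_{<F})$ is the boundary of $F$, a sphere of dimension $\dim F-1$, empty when $F$ is a vertex. Joining with it is $\dim F$-fold suspension. The summand of $F$ is thus a wedge of $b(s_F,m)$ spheres of dimension $m-s_F+\dim F=m-r_F$. Proposition 1 completes the proof. ∎

**Proof of Corollary 1.** (i) A sphere in Theorem 1 has dimension zero exactly when $r_F=s_F=m$. Then $F$ is a vertex, and it contributes $b(m,m)=m!-1$ extra components.

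(ii) For $m>M^*$, all vertices belong to $\mathcal P^*(m)$ and $v_m=0$. A polytopal complex is connected exactly when its graph is, so $\Theta^*(m)$ is connected if and only if $m\ge\mu$. If $M^*\ge2$, then $\Theta^*(M^*)$ is disconnected by (i). If $M^*=1$, then $m_c\ge2$ by definition.

(iii) It suffices to show that $\mathcal P^*(m)$ is $k$-connected and that all spheres in Theorem 1 have dimension at least $k+1$.

Suppose $m\ge r+k+1$. Then $m-r_F\ge k+1$ for every face. Also $s_F\le r+\dim F$, so $\mathcal P^*(m)$ has the same $(k+1)$-skeleton as the contractible complex $\mathcal P^*$. It is therefore $k$-connected.

Suppose instead $m\ge m^*+(k+1)M^*$. By Carathéodory's theorem, $s_F\le(\dim F+1)M^*$. Fix a vertex $v$ with support size $m^*$. Every segment from $v$ to a face of dimension at most $k$ lies in $\mathcal P^*(m)$. A map from $S^j$, $j\le k$, can be deformed into the $k$-skeleton and then contracted along these segments. (For $k=0$ this is the interpolation argument of Kim et al.)

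For the spheres, put $q=\dim F$, so that $m-r_F=m-s_F+q$. If $q>k$, this is at least $k+1$. If $q\le k$, it is at least $m^*+(k-q)M^*+q\ge k+1$. ∎

## C Proofs in Section 3.3

**Lemma C.1.** Fix $X$, $\beta$ and $k\ge1$. The complementary pairs $(z,\nu)$ with defect at least $k$ lie in a semialgebraic set $\mathcal B_k(X)\subset\mathbb R^{2n}$ of dimension at most $n-k$.

*Proof.* Let $\Pi_i$ be the Euclidean projection onto $\mathcal K_i$. By Moreau's decomposition,
$$h_i(\nu):=\max_{u\in\mathcal K_i,\ \|u\|\le1}\nu^TA_iu=\|\Pi_i(A_i^T\nu)\|.$$
When $h_i(\nu)>0$, the unique maximizer is $\Pi_i(A_i^T\nu)/h_i(\nu)$. The function $\frac12\|\Pi_i(v)\|^2$ has gradient $\Pi_i(v)$. So $h_i$ is semialgebraic, and it is $C^1$ on $\{h_i>0\}$, with
$$\nabla h_i(\nu)=A_i\,\Pi_i(A_i^T\nu)/h_i(\nu).$$
If $(\bar u,\bar\epsilon)$ is active for a dual feasible $\nu$, choose $i$ with $\bar u\in\mathcal K_i$ and $\epsilon_i=\bar\epsilon$. Then $h_i(\nu)=\beta$, and the atom of this neuron is $\nabla h_i(\nu)$.

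For $B\subseteq[2P]$, define
$$\mathcal M_B=\{\nu:\ h_i(\nu)=\beta\text{ for all }i\in B,\ \ (\nabla h_i(\nu))_{i\in B}\text{ linearly independent}\}.$$
This set is semialgebraic. By the implicit function theorem, it is empty or a $C^1$ manifold of dimension $n-|B|$. Let $\mathcal B_k(X)$ be the union, over all $J\subseteq B$ with $|B|-|J|\ge k$, of the images of
$$\mathcal M_B\times\mathbb R^J\to\mathbb R^{2n},\qquad(\nu,c)\mapsto\Big(\sum_{i\in J}c_i\nabla h_i(\nu),\ \nu\Big).$$
There are finitely many images, each semialgebraic of dimension at most $n-|B|+|J|\le n-k$.

Now let $(z,\nu)$ have defect at least $k$. A sparsest vertex expresses $z$ through $m^*$ independent atoms, which extend to a family of $r$ independent atoms. Choose an index $i$ for each of them as above; independent atoms receive distinct indices. This gives $J\subseteq B$ with $|B|-|J|=r-m^*\ge k$ and $\nu\in\mathcal M_B$. Hence $(z,\nu)\in\mathcal B_k(X)$. ∎

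**Lemma C.2.** If $L$ is differentiable and $m\le m^*$, then $\Theta^*(m)$ is finite and has at least $m!$ points.

*Proof.* Minimizers exist by coercivity. Rescaling a neuron shows that they satisfy $\|w_j\|=|\alpha_j|$. For $m=m^*$, every point of $Z_m$ lists the coordinates of a sparsest vertex in some order. So the set is finite and no neuron is zero.

Let $m<m^*$. We first show that no minimizer $\theta$ has a zero neuron, following Haeffele and Vidal (2017). Suppose one does. Let $z$ be its fit and $\nu=-\nabla L(z)$. Replace the zero neuron by $\sqrt t\,(\bar u,\bar\epsilon)$, for any unit vector and sign, and differentiate at $t=0^+$. This shows that $\nu$ is dual feasible. Differentiating the scale of a nonzero neuron shows that it is a positive multiple of an active neuron. So $(z,\nu)$ is a certificate, and (5) shows that $\theta$ is optimal over all widths. This contradicts $m<m^*$.

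Put $u_j=|\alpha_j|w_j$, and choose an index $i_j$ matching the cone and sign of neuron $j$. For a fixed tuple $(i_j)$, the balanced networks are parametrized by $u\in\prod_j\mathcal K_{i_j}$. Their objective is the convex function $L(\sum_jA_{i_j}u_j)+\beta\sum_j\|u_j\|$.

Suppose that $u\ne u'$ both attain $\min\mathcal L_m$. Comparison with their midpoint shows that their fits agree and that $u_j'=\lambda_ju_j$ with $\lambda_j>0$. Their penalties then agree, so some $\lambda_j<1$. Along $u+t(u'-u)$, $t\ge0$, the objective is constant until a neuron vanishes. This contradicts the previous step. So each of the finitely many tuples gives at most one minimizer.

Finally, two equal nonzero neurons could exchange mass continuously, contradicting finiteness. The neurons are therefore distinct, and permutations give $m!$ minimizers. ∎

**Proof of Theorem 2.** Since $y=y^*+\nu^*$, the labels with $\delta\ge k$ lie in the image of $\mathcal B_k(X)$ under $(z,\nu)\mapsto z+\nu$. This image is semialgebraic of dimension at most $n-k$. For $k=1$, it lies in the zero set of a nonzero polynomial.

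Outside that set $\delta=0$. By (3), $r_F=m^*$ and $s_F=m^*+\dim F$ for every face. In particular $M^*=m^*$. Part (i) is Lemma C.2, and part (ii) follows from (4).

For (iii), $\mathcal P^*(m^*+k)$ is the $k$-skeleton of $\mathcal P^*$. It is $(k-1)$-connected and has dimension at most $k$, so it is homotopy equivalent to a wedge of $k$-spheres. By Euler's relation $\sum_q(-1)^qf_q=1$, there are $\sum_{q>k}(-1)^{q-k-1}f_q$ of them. All other spheres in Theorem 1 have dimension $m-m^*=k$, which gives the count. Positivity follows from Lemma B.3, applied to a vertex. ∎

## D Proofs in Section 3.4

In each construction we exhibit a complementary pair $(z,\nu)$ and set $y=z+\nu$.

**Proof of Proposition 2.** Put $p=n-1$ and index coordinates by $0,\dots,p$. Take the rows
$$x_0=(2\sqrt p,-1,\dots,-1),\qquad x_j=2e_j\quad(1\le j\le p).$$
We have $\mathbf 1^T(Xu)_+=\max_I\langle\sum_{j\in I}x_j,u\rangle$, where $I$ ranges over sets of rows. If $0\in I$, the sum equals $(2\sqrt p,2s-\mathbf 1)$ for some $s\in\{0,1\}^p$ and has norm $\sqrt{5p}$. Otherwise its norm is at most $2\sqrt p$.

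So $\nu=\beta\mathbf 1/\sqrt{5p}$ is dual feasible, with one active neuron for each $s\in\{0,1\}^p$. The corresponding atom is $R(1,s)$, where
$$R(\tau,s)=(5p\tau-2\cdot\mathbf 1^Ts,\ 2s)/\sqrt{5p}$$
is an invertible linear map. For $z=\tau R(1,q)$ with $\tau>0$, the polytope $\mathcal P^*$ is $\tau$ times the set of distributions on $\{0,1\}^p$ with mean $q$.

Take $q>0$ with $\mathbf 1^Tq<1$ and $q_1=\dots=q_{k+1}$. The resulting labels form a set of dimension $n-k$. The points $0,e_1,\dots,e_p$ support a vertex, so $M^*=r=n$, and $m_c=n+1$ by Corollary 1. The points $0,\ e_1+\dots+e_{k+1},\ e_{k+2},\dots,e_p$ also support a solution, so $m^*\le n-k$. ∎

**Lemma D.1.** Let $H\subseteq\{c\in\mathbb R^N:\mathbf 1^Tc=1\}$ be an affine subspace with $Q=H\cap\mathbb R^N_{\ge0}\ne\emptyset$. Suppose that for every $l$ there is $l'\ne l$ with $c_l=c_{l'}$ on $H$. Then $Q=\mathcal P^*$ for some dataset.

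*Proof.* Let $U\subseteq\mathbb R^N$ be the space of linear forms that are constant on $H$. It contains $\mathbf 1$ and $p_l=\mathbf 1+e_{l'}-e_l$. The $l$-th entry of $p_l$ is zero and its other entries are positive. Define
$$\Omega(v)=\sum_l\big[2(-v_l)_++(p_l^Tv)_+-(p_l^Tv-v_l)_+\big].$$
The $l$-th bracket is at least $(-v_l)_+$, and for $v\ge0$ it equals $\min\{v_l,p_l^Tv\}$. So $\Omega\ge0$, and $\Omega$ vanishes exactly on the rays $\mathbb R_{\ge0}e_l$.

There is a constant $C$ such that $\Omega(v)\le C\|v\|$ for all $v$, and
$$(1-\|v\|^2)_+\le C\,\Omega(v)\quad\text{whenever }\mathbf 1^Tv=1.$$
For the second bound, only $\|v\|\le1$ matters. On this hyperplane the piecewise linear function $\Omega$ has the isolated zeros $e_l$, so it grows at least linearly near them. Away from them, use compactness.

Choose $0<\eta<1$ with $C\eta^{1/4}<1$, and put
$$\|v\|_\eta^2=(1-\eta)(\mathbf 1^Tv)^2+\eta\|v\|^2,\qquad g(v)=(\mathbf 1^Tv)_+-\eta^{3/4}\Omega(v).$$
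For $v\ne0$ we have $-g(v)\le C\eta^{3/4}\|v\|<\|v\|_\eta$. If $\mathbf 1^Tv\le0$, then $g(v)\le0$. If $\mathbf 1^Tv=1$, then
$$\|v\|_\eta\ge1-\eta(1-\|v\|^2)_+\ge1-C\eta\,\Omega(v)\ge g(v),$$
and the last inequality is strict unless $v$ is some $e_l$. By homogeneity, $|g(v)|\le\|v\|_\eta$ everywhere, with equality exactly on the rays $\mathbb R_{\ge0}e_l$.

Let $X_0$ have the rows $\mathbf 1$, $-e_l$, $p_l$ and $p_l-e_l$ for all $l$, together with positive vectors spanning $U$. Such vectors exist because $\mathbf 1\in U$. Choose $\nu$ with $\nu^T(X_0v)_+=\beta g(v)$, giving weight zero to the last group of rows. Write $\|v\|_\eta=\|Rv\|$ with $R$ invertible, and put $X=X_0R^{-1}$.

Then $\nu$ is dual feasible and its active neurons are $(Re_l,+1)$. Their atoms are the columns of the entrywise positive part $(X_0)_+$. Since $(-e_l)_+=0$ and $(p_l-e_l)_+=p_l$, this matrix has row space $U$. For any $c^0\in Q$, the choice $z=(X_0)_+c^0$ gives $\mathcal P^*=\{c\ge0:c-c^0\perp U\}=Q$. ∎

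**Proof of Proposition 3.** (i) Apply Lemma D.1 to the line through the uniform distributions on two disjoint sets of sizes $s$ and $s'$. Then $\mathcal P^*$ is a segment with $\mu=s+s'$, and Corollary 1(ii) applies.

(ii) Let the complex have vertex set $[q]$ and facets $\phi_1,\dots,\phi_e$. For $t\in\mathbb R^q$, let $c(t)$ list each $t_i$ twice and each sum $\sum_{i\notin\phi_j}t_i$ exactly $2q+1$ times. Apply Lemma D.1 to $H=\{c(t):\mathbf 1^Tc(t)=1\}$. Then $\mathcal P^*$ is the simplex given by $t\ge0$. Its face indexed by $I\subseteq[q]$ has support size
$$2|I|+(2q+1)\,\#\{j:I\not\subseteq\phi_j\}.$$
This is at most $m=(2q+1)e-1$ if and only if $I$ lies in some facet. ∎

**Proof of Proposition 4.** The construction uses the freedom to orient a kink in either direction, which also appears in Savarese et al. (2019). Take $0<x_1<\dots<x_n<\frac12$, and put $J=\{2,4,\dots,2k\}$ and $\rho(t)=\sqrt{1+t^2}$. Consider the $2k$ vectors
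$$a_j^\pm=\big(\pm(x-x_j\mathbf 1)\big)_+/\rho(x_j),\qquad j\in J.$$
Their span $V$ consists of the data values of continuous piecewise linear functions with knots among $x_j$, $j\in J$. Such a function is determined by its data values, so $\dim V=k+2$.

Put $G_\nu(t)=\sum_i\nu_i(x_i-t)_+$. If $X^T\nu=0$, then $G_\nu$ vanishes outside $(x_1,x_n)$. Moreover $\nu^T(Xu)_+$ equals $G_\nu(t)/\rho(t)$ at both $u=\pm(1,-t)/\rho(t)$, and it is zero at $u=(0,\pm1)$. The entries of $\nu$ are the slope jumps of $G_\nu$, so the values $G_\nu(x_2),\dots,G_\nu(x_{n-1})$ are free coordinates on $\ker X^T$. The set
$$\mathcal N=\{\nu:\ X^T\nu=0,\ G_\nu(x_j)=\beta\rho(x_j)\text{ for }j\in J\}$$
is a translate of $V^\perp$. Hence every $y$ decomposes uniquely as $z+\nu$ with $z\in V$ and $\nu\in\mathcal N$, continuously in $(x,y)$.

Require that $|G_\nu(x_i)|<\beta/2$ for $i\notin J$, and that $z$ be a combination of all the $a_j^\pm$ with positive coefficients. These conditions can be met. They are open in $(x,y)$, since the family $(a_j^\pm)$ varies continuously and has constant rank.

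On an interval between consecutive data points with an endpoint $x_j$, $j\in J$, the function $G_\nu$ decreases away from $x_j$ at a rate greater than $\beta$, while $\beta\rho$ is $\beta$-Lipschitz. On the remaining intervals $|G_\nu|<\beta/2$, and $G_\nu>-\beta/2$ everywhere. So $|G_\nu|\le\beta\rho$, with equality only at $x_j$, $j\in J$.

Thus $\nu$ is dual feasible and its atoms are exactly the $a_j^\pm$. Since $\mathcal P^*$ contains a positive vector, $r=k+2$ and $\dim\mathcal P^*=2k-(k+2)=k-2$. ∎

## E Proofs in Section 4

**Proof of Theorem 3.** In cases (a) and (b) it suffices to prove that $\delta=0$ almost everywhere. The rest of the proof of Theorem 2 uses only this and the differentiability of $L$.

(a) The labels with $\delta\ge1$ lie in the image of a subset of $\mathcal B_1(X)$ under $\Gamma$. A locally Lipschitz map does not increase Hausdorff dimension, so this image is a null set.

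(b) Fix $X_0$, and let $X=\Lambda X_0$ with $\Lambda=\mathrm{diag}(t)$, $t\in(0,\infty)^n$. Then $(Xu)_+=\Lambda(X_0u)_+$. So a certificate $(y^*,\nu^*)$ for $X$ gives a complementary pair $(z,\nu)=(\Lambda^{-1}y^*,\Lambda\nu^*)$ for $X_0$ with the same defect. This pair satisfies
$$\varphi_j(t_j,z_j,\nu_j):=\nu_j+t_j\ell_j'(t_jz_j)=0\qquad(j\in[n]).$$

As a function of $t_j\in\mathbb R$, each $\varphi_j$ is analytic. It is nonconstant, because its derivative at $0$ is $\ell_j'(0)\ne0$. Every zero therefore has a finite order $q$ and is a simple zero of $\partial_{t_j}^{q-1}\varphi_j$. By the implicit function theorem, the zero set of $\varphi_j$ is covered by countably many smooth graphs $t_j=\tau(z_j,\nu_j)$. Hence the vectors $t$ with positive defect lie in countably many smooth images of subsets of $\mathcal B_1(X_0)$. They form a null set.

Let $E$ be the set of matrices $X$ with positive defect. The triples $(X,z,\nu)$ for which $(z,\nu)$ is complementary with positive defect form a semialgebraic set, by the Tarski–Seidenberg theorem. The set $E$ is the projection of its intersection with the closed set $\{\nu=-\nabla L(z)\}$. So $E$ is $\sigma$-compact, hence measurable. For every $X_0$ we showed that $\Lambda X_0\notin E$ for almost every $t$. By Fubini's theorem, $\Lambda^{-1}E$ is null for some $t$. Hence $E$ is null.

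For interpolation, take $\beta=1$ and define
$$\gamma(z)=\min\Big\{\sum_i\|u_i\|:\ u_i\in\mathcal K_i,\ \sum_iA_iu_i=z\Big\}.$$
This function is finite and sublinear on the subspace of vectors that can be interpolated. By the Hahn–Banach theorem, there is $\nu$ with $\nu^Tz\le\gamma(z)$ on this subspace and $\nu^Ty=\gamma(y)$. The inequality makes $\nu$ dual feasible, and the equality makes $(y,\nu)$ complementary.

For interpolating networks, identity (5) holds with $y^*=y$ and the loss terms removed. So Proposition 1 holds, and Appendix B applies unchanged. The labels with positive defect lie in the projection of $\mathcal B_1(X)$ to its first factor, which is a null set. For all other labels, (ii) and (iii) follow as in the proof of Theorem 2. ∎
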